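# Norm convergence of the stochastic projective Landweber–Kaczmarz method: a link condition and a counterexample with two equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabelo, Saporito and Leitão (2022 *Inverse Problems* **38** 025003) state that the stochastic projective Landweber–Kaczmarz method converges in mean square for every consistent system of $N$ linear ill-posed equations. We determine the values of $N$ for which this holds: it is true for $N=1$ and false for every $N\ge2$. Our counterexamples use Hilbert–Schmidt operators and deterministic, nonconstant relaxation parameters in $[0.7,1.75]$. They exist for every positive vector of sampling probabilities except $(\frac12,\frac12)$. We also prove a stronger conclusion than the original one, without truncating the stepsizes, when the operators satisfy a link condition with a commuting family. The iterates then converge in norm for every order in which each equation receives infinite total relaxation, provided the relaxation parameters stay away from 2. Countably many equations are allowed.

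**Keywords:** ill-posed problems, Landweber–Kaczmarz method, Polyak stepsize, strong convergence, link condition

## 1. Introduction

Projective Kaczmarz methods treat one equation at a time and project the iterate onto a half space containing the solutions. Their stepsizes require no knowledge of operator norms, but they have no a priori upper bound when the equations are ill-posed. This article studies the effect of such unbounded steps on convergence in norm.

### 1.1. Problems under consideration

Let $X,Y$ be real Hilbert spaces and let $A_i:X\to Y$ be bounded and linear. We consider the system
$$A_ix=y_i,\qquad 0\le i<N. \tag{1}$$
Given an initial guess $x_0$, we seek the solution $x^\dagger$ nearest to $x_0$.

### 1.2. Starting point: the PLWK and sPLWK methods

Leitão and Svaiter [2] introduced the cyclic projective Landweber–Kaczmarz (PLWK) method. They proved weak convergence, and strong convergence for a version with truncated stepsizes. Rabelo, Saporito and Leitão [1] proposed the stochastic version (sPLWK). Their main result [1, theorem 3.6] asserts mean square convergence with no truncation.

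Later norm convergence results change the iteration. Jin, Lu and Zhang [3, theorem 3.2] prove mean square convergence for truncated stepsizes and uniform sampling. Gu and Jin [4] prove almost sure convergence for a method with momentum, again with truncation. For untruncated random half space projections, Combettes and Madariaga [5] obtain weak convergence, and Madariaga [6] obtains strong convergence by adding a Haugazeau step.

Projection methods can fail to converge in norm. Hundal [7] showed this for two convex sets. Paszkiewicz [8], Kopecká and Müller [9], and Kopecká and Paszkiewicz [10] showed it for subspaces visited in a specially chosen order. In sPLWK the order is random and the half spaces depend on the iterate, so those examples do not apply directly.

### 1.3. Main goals

We prove two results about the untruncated iteration of [1].

- Under the link condition (L) below, it converges in norm along individual index sequences (theorem 3.1). This gives almost sure convergence, allows arbitrary orders and infinite $N$, and removes the lower bound on the relaxation parameters.
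- Without (L), the assertion of [1, theorem 3.6] fails for every $N\ge2$ (theorem 4.1). Since (L) always holds for $N=1$, two equations is the smallest possible number.

Thus an additional hypothesis cannot be avoided. Our counterexample does not cover constant relaxation parameters, nor two equations drawn with equal probabilities.

### 1.4. Outline of the article

Section 2 fixes the assumptions and the method. Section 3 proves convergence, and section 4 constructs the counterexample. Section 5 gives the consequences for noisy data, and section 6 concludes.

## 2. The stochastic PLWK method

### 2.1. Main assumptions

The assumptions of [1] for exact data are the following.

**(A1)** System (1) has a solution.

**(A2)** The operators $A_i$ are linear and bounded. (In [1] they are also ill-posed, as are those of section 4.)

**(A3)** The relaxation parameters are deterministic, with $0<\inf\theta_k\le\sup\theta_k<2$.

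**(A4)** The indices $I_k$ are independent, with $\mathbb P(I_k=i)=p_i>0$.

Our positive results use one structural assumption.

**(L)** There are commuting bounded self-adjoint operators $D_i$ on $X$ and $\kappa\ge1$ such that $\|D_ix\|\le\|A_ix\|\le\kappa\|D_ix\|$ for all $i$ and $x$.

Condition (L) holds whenever the $A_i^*A_i$ commute, in particular for $N=1$ and for multichannel deconvolution. It also holds for finitely many operators with $\|A_ix\|\asymp\|x\|_{-\alpha_i}$ in one Hilbert scale, as in Natterer [11]. In that case the degrees $\alpha_i$ may differ and the $A_i^*A_i$ need not commute.

### 2.2. Description of the method

With $r_k:=A_{I_k}x_k-y_{I_k}$, the iteration is
$$x_{k+1}=x_k-t_kA_{I_k}^*r_k,\qquad t_k=\theta_k\lambda_k,\qquad \lambda_k=\frac{\|r_k\|^2}{\|A_{I_k}^*r_k\|^2}, \tag{2}$$
where $\lambda_k:=0$ if $r_k=0$. For $e_k:=x_k-x^\dagger$, expanding the squares gives
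$$\|e_k\|^2-\|e_{k+1}\|^2=(2-\theta_k)t_k\|r_k\|^2,\qquad \|e_{k+1}-e_k\|^2=\theta_kt_k\|r_k\|^2. \tag{3}$$

**Remark 2.1 (The proof in [1]).** In [1, (14)], the quantity $\mathbb E[\lambda_j\|A_{I_j}x_n-y_{I_j}\|^2]$ with $j<n$ is identified with $\mathbb E[\lambda_n\|r_n\|^2]$. However, $x_n$ depends on $I_j$, and $\lambda_j$ is evaluated at $x_j$. The first quantity is bounded by a multiple of the second when the stepsizes are bounded, but no such bound is assumed there.

## 3. Exact data case

**Theorem 3.1 (Convergence for exact data).** *Let $N$ be finite or countably infinite, and assume (A1), (A2) and (L). Let $(I_k)$ and $(\theta_k)$ be any sequences with $\theta_k>0$, $\sup\theta_k<2$ and*
$$\sum_{k:\,I_k=i}\theta_k=\infty\quad\text{for every } i. \tag{4}$$
*Then $\|x_k-x^\dagger\|\to0$.*

*Proof.* By (3), the numbers $\epsilon_m:=\sum_{k\ge m}t_k\|r_k\|^2$ tend to zero.

*Step 1. Spectral components vary summably.* Let $Q$ be an orthogonal projection commuting with all $D_i$. Then $\|A_iQe\|\le\kappa\|D_ie\|\le\kappa\|A_ie\|$. Hence
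$$\big|\|Qe_{k+1}\|^2-\|Qe_k\|^2\big|\le2t_k|\langle r_k,A_{I_k}Qe_k\rangle|+\|e_{k+1}-e_k\|^2\le(2\kappa+2)t_k\|r_k\|^2. \tag{5}$$
In particular, $\|Qe_k\|$ converges.

*Step 2. Components away from the null spaces vanish.* We have $\lambda_k\ge\|A_{I_k}\|^{-2}$ when $r_k\neq0$. So (4) and $\epsilon_0<\infty$ give $\liminf_k\|A_ie_k\|=0$ for each $i$.

Let $Q_{i,n}$ be the spectral projection of $D_i$ for $[-1/n,1/n]$. Since $\|(I-Q_{i,n})e_k\|\le n\|A_ie_k\|$, step 1 yields $(I-Q_{i,n})e_k\to0$. For $Q_n:=\prod_{i<\min(n,N)}Q_{i,n}$ it follows that $(I-Q_n)e_k\to0$.

*Step 3. Conclusion.* By step 2 and (5),
$$\lim_k\|e_k\|^2\le\|Q_ne_m\|^2+(2\kappa+2)\epsilon_m .$$
Each $e_m$ lies in $(\bigcap_i\mathcal N(A_i))^\perp$, which is the closed span of the ranges of the $D_i$. On this space $Q_n\to0$ strongly, because $\|Q_nD_i\|\le1/n$ for $i<n$. Let $n\to\infty$ and then $m\to\infty$. ∎

**Corollary 3.2.** *Assume (A1), (A2), (A4) and (L). If the $\theta_k>0$ are deterministic, $\sup\theta_k<2$ and $\sum\theta_k=\infty$, then $x_k\to x^\dagger$ almost surely and in $L^p(\Omega;X)$ for every $p<\infty$.*

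*Proof.* Each sum in (4) has independent, bounded, nonnegative terms whose means have infinite sum. It therefore diverges almost surely. Convergence in $L^p$ follows from $\|e_k\|\le\|e_0\|$. ∎

## 4. A counterexample with two equations

**Theorem 4.1 (Failure of norm convergence).** *Let $2\le N<\infty$, let $(p_i)\ne(\frac12,\frac12)$ be as in (A4), and let $\varepsilon>0$. There exist*

- *Hilbert–Schmidt operators $A_i$ on $\ell^2$ with non-closed ranges and trivial common null space,*
- *an initial guess $x_0$,*
- *deterministic $\theta_k\in[0.7,1.75]$, equal to $3/2$ outside a set of density zero,*

*such that iteration (2) with $y_i=0$ satisfies*
$$\mathbb P\big(\|x_k-x^\dagger\|\ge\tfrac12\text{ for all }k\big)\ge1-\varepsilon .$$

It suffices to treat $N=2$ with $p_0\ne p_1$. For $N\ge3$, give one operator to an index of probability below $1/2$ and the other operator to all remaining indices.

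The error will be carried along an orthonormal sequence $(u_j)$. Each equation has an extra coordinate $z_i$ that normally holds its stepsize near 2, a form of the zigzag studied by Akaike [12]. A short pattern of relaxation parameters almost cancels $z_i$ and so releases one long step. Because $p_0\ne p_1$, the pattern can address a chosen equation. The long step disturbs the components used earlier, and the following steps damp them, as in projective integration [13].

### 4.1. The operators

The idea of the first lemma is due to Paszkiewicz [8]; see also [9, 10].

**Lemma 4.2.** *Let $V=S\oplus\operatorname{span}\{u,u'\}$, where $\dim S=M\ge2$ and $u,u'$ are orthonormal. Let $P$ be the projection onto $\operatorname{span}\{u,u'\}$. There are orthogonal projections $0=Q_0\le Q_1\le\dots\le Q_M$ and integers $n_l\le M^{4M+1}$ with*
$$\big\|(P(I-Q_M))^{n_M}\cdots(P(I-Q_1))^{n_1}u-u'\big\|=O(1/M),\qquad\|Q_Mu'\|^2\ge\tfrac14M^{-4M}. \tag{6}$$

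*Proof.* Put $\varphi_l=l\pi/(2M)$, $\tau_l=-\sin\varphi_l\,u+\cos\varphi_l\,u'$ and $\psi_l^2=M^{-4(M-l+1)}$. Let $(\zeta_l)$ be an orthonormal basis of $S$, and let $Q_l$ project onto the span of $\zeta_m+\psi_m\tau_m$, $m\le l$. The formula for the projection onto a graph gives, on the plane,
$$P(I-Q_l)P=\Big(I+\sum_{m\le l}\psi_m^2\,\tau_m\otimes\tau_m\Big)^{-1}.$$
Take $n_l=M\psi_l^{-2}$. Omitting the terms $m<l$ changes the $n_l$-th power by at most $n_l\sum_{m<l}\psi_m^2\le2M^{-3}$. That power is therefore within $O(M^{-3})$ of the projection onto the line $\tau_l^\perp$. These $M$ projections map $u$ to $\cos^M(\pi/2M)\,u'$, which proves the first estimate. For the second, test $u'$ against $\zeta_1+\psi_1\tau_1$. ∎

Fix a large integer $j_0$ and set
$$s_r=e^{r^{20}},\qquad\sigma_r=e^{r^4},\qquad\nu_r=\sigma_r^{-3r^2-3}.$$
For $r\ge j_0$ take mutually orthogonal spaces $E_r=S_r\oplus\operatorname{span}\{u_r,v_r\}$, with $\dim S_r=r^2$ and $u_r,v_r$ orthonormal. Put $E_r=\{0\}$ for $r<j_0$. Apply lemma 4.2 in $V_r:=S_r\oplus\operatorname{span}\{u_r,u_{r+1}\}$ and define
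$$T_{r+1}=\sum_{l=1}^{r^2}\sigma_{r+1}^{-3l}(Q_l-Q_{l-1}),\qquad T_{j_0}=\sigma_{j_0}^{-3}u_{j_0}\otimes u_{j_0},$$
$$H_r=s_r^{-1}\big(P_{S_r}+T_r+\nu_r\,v_r\otimes v_r\big),\qquad G_i=\sum_{r\equiv i\ (\mathrm{mod}\ 2)}H_r .$$
The operator $H_r$, called *level* $r$, is positive semidefinite. It is supported on $E_{r-1}\oplus E_r$ and has norm at most $1/s_r$.

Let $P_r$ be the projection onto $E_r$ and let $\Pi_r=\sum_{m\le r}P_m$. By (6), the compression of $s_rH_r$ to $E_r$ is at least $e^{-r^7}$. Hence
$$\|P_rh\|\le e^{r^7}\Big((s_r\langle H_rh,h\rangle)^{1/2}+\|P_{r-1}h\|\Big),\qquad \|\Pi_rh\|^2\le e^{r^9}s_r\sum_{m\le r}\langle H_mh,h\rangle, \tag{7}$$
where the second inequality follows by iterating the first.

On $X=Y=\mathbb R^2\oplus\bigoplus_rE_r$ write $x=(z_0,z_1,h)$. Define $A_i\ge0$ by
$$\|A_ix\|^2=z_i^2+c_i,\qquad c_i:=\langle G_ih,h\rangle .$$
These operators are Hilbert–Schmidt and have infinite rank, so their ranges are not closed. By (7) their common null space is trivial, and thus $x^\dagger=0$.

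Start from $h=u_{j_0}+\sum_{r\ge j_0}v_r/r$ and $z_i=\sqrt{3c_i}$. By (3), $\|x_k\|\le2$ for all $k$. A step with index $i$ leaves $z_{1-i}$ unchanged and reads
$$t=\theta\,\frac{z_i^2+c_i}{z_i^2+\|G_ih\|^2},\qquad z_i'=(1-t)z_i,\qquad h'=h-tG_ih. \tag{8}$$
Since $\|G_ih\|^2\le c_i/s_{j_0}$, we have $t\ge\theta$ and $t\|G_ih\|^2\le\theta c_i$. We use the notation
$$a_i=|z_i|/\sqrt{c_i},\qquad d_r=\|\Pi_rh\|/s_r,\qquad\Phi_\theta(a)=|(\theta-1)a+\theta/a| .$$
Note that $\|H_rh\|\le d_r$ and $\langle H_rh,h\rangle\le s_rd_r^2$.

### 4.2. The relaxation parameters

Time is divided into stages $j=j_0,j_0+1,\dots$. In stage $j$ we call equation $(j+1)\bmod2$ *fast* and the other equation *slow*. Put
$$s=s_j,\quad g=s_{j+1}/s_j,\quad K=e^{j^{10}},\quad\rho=j^{21},\quad W=\lceil j^{19.5}\rceil,$$
$$L_1=sg^{-1.2},\quad L_2=sg^{-0.5},\quad J=\lceil g^{0.3}\rceil,\quad n=\lceil K^2s_{j-2}\rceil .$$

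We write $a\lesssim b$ if $a\le e^{Cj^{18}}b$, with $C$ independent of $j$ and $j_0$. Such factors are $g^{o(1)}$, while $g$ and $6^W$ are $s^{o(1)}$. Moreover,
$$s/g\le s_{j-1}\lesssim s/g,\qquad s/g^2\le s_{j-2}\lesssim s/g^2,\qquad (2K)^j\lesssim1 .$$
All estimates below hold for $j\ge j_0$ once $j_0$ is large, depending only on $p_0$ and $\varepsilon$.

Let $b_0=\sqrt3$ and $b_{\omega+1}=\Phi_{7/4}(b_\omega)$. On $[\sqrt3,\sqrt7]$ we have $1/6\le\Phi_{7/4}'\le1/2$. So $b_\omega$ increases to $\sqrt7$, and $b_{\omega+1}-b_\omega\ge6^{-\omega}/2$. Set $\omega_*=\lfloor p_{\rm fast}W\rfloor$.

A *cycle with target $L\in\{L_1,L_2\}$* consists of $n$ steps:

1. a *window* of $W$ steps with $\theta=7/4$;
2. a *key step*, whose parameter $\theta\in[0.7,7/8]$ is defined by
$$(1-\theta)b_{\omega_*}-\theta/b_{\omega_*}=\sqrt{3/(2L)}; \tag{9}$$
3. the remaining steps, with $\theta=3/2$.

The cycle is *successful* if the fast index is drawn exactly $\omega_*$ times in the window and is also drawn at the key step. Successes are independent. By Stirling's formula their probability $q$ is at least a constant times $W^{-1/2}$.

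A *round* consists of $J$ cycles with target $L_1$, followed by one cycle with target $L_2$. A *driving phase of order $l$* consists of
$$R_l=\lceil\Lambda_l/(qL_2)\rceil\ \text{ rounds},\qquad\Lambda_l:=\sigma_{j+1}^{3l+1}s_{j+1}.$$
A *resting phase* uses $\theta=3/2$ throughout.

Stage $j$ follows the product (6) for $V_j$, read from right to left. Each factor $I-Q_l$ becomes a driving phase of order $l$. Each factor $P$ becomes a resting phase of length $\lceil\sigma_js\rceil$. There are at most $e^{j^3}$ such phases. A *closing* resting phase of length $\lceil K^2s\rceil$ ends the stage.

This defines a deterministic sequence $(\theta_k)$ with the stated properties. Stage $j$ has $\lesssim g^{1.8}$ cycles and $\lesssim s$ steps. We work on the event that the following hold in every stage.

**(E1)** Any $\rho$ consecutive steps contain both indices.

**(E2)** In no window is the slow index drawn exactly $\omega_*$ times.

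**(E3)** At least $qJ/2$ of the first $J$ cycles of each round are successful.

**(E4)** Each driving phase of order $l$ has between $\frac23qR_l$ and $\frac32qR_l$ successful cycles with target $L_2$.

In stage $j$, (E1) fails with probability at most $s^2(\max p_i)^\rho$. Since $p_0\ne p_1$, Hoeffding's inequality bounds the failure probability of (E2) by $g^2e^{-cW}$. Chernoff's inequality bounds that of (E3) and (E4) by $g^2\exp(-g^{0.2})$. These bounds are summable in $j$, so our event has probability at least $1-\varepsilon$. The rest of the argument is deterministic.

We also assume the following for now, and verify it in section 4.5.

**(R)** Before the closing phase, $\langle h,v_r\rangle\ge1/(2r)$ for $r=j,j+1$. During the closing phase, this holds for $r=j+1,j+2$.

### 4.3. Damping estimates

Call a step *short* if $t\le t_0:=2000$, and *long* otherwise. Fix $r\le j$ and a step with index $i$. Put
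$$w=\Pi_rh,\qquad G_i^r=\sum_{m\le r,\,m\equiv i}H_m,\qquad f=\langle G_i^rw,w\rangle .$$
The supports of the levels give
$$w'=w-t(G_i^rw+F),\qquad\|F\|\le d_{r+1},\qquad F=0\text{ unless }r+1\equiv i. \tag{10}$$
The step is *$r$-regular* if there is a vector $\tilde w$ with
$$\|w'-\tilde w\|\le t_0d_{r+1},\qquad\|\tilde w\|^2\le\|w\|^2-\tfrac1{12}\big(f+\|\tilde w-w\|^2\big). \tag{11}$$
Every short step is $r$-regular. Indeed, $\tilde w=(I-tG_i^r)w$ satisfies $\|\tilde w-w\|^2\le tf$ and $\|\tilde w\|^2\le\|w\|^2-tf$.

**Lemma 4.3.** *Suppose steps $k_0,\dots,k-1$ of stage $j$ are $r$-regular, with $d_{r+1}\le\phi$. Then $\|\Pi_rh\|$ grows by at most $t_0\phi$ per step, and*
$$d_r(k)\le2e^{-(k-k_0)/(Ks_r)}d_r(k_0)+K\phi .$$
*If $\phi\ge s^{-2}$, then $d_r(k)\le2K\phi$ whenever $k-k_0\ge K^{3/2}s_r$.*

*Proof.* The first claim is immediate from (11). Put $\Delta=t_0\phi$ and $\mu=e^{-r^9}/s_r$. Consider two consecutive steps $w\to w'\to w''$ with different indices, and let $\alpha^2,\alpha'^2$ be the two terms subtracted in (11). By (7) and the triangle inequality,
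$$\sqrt\mu\,\|w\|\le C(\alpha+\alpha')+\Delta .$$
If $\sqrt\mu\|w\|\ge2\Delta$, then $\|w'\|\le2\|w\|$ and
$$\|w''\|\le\|w\|+2\Delta-\frac{\alpha^2+\alpha'^2}{4\|w\|}\le(1-c\mu)\|w\|+2\Delta$$
for an absolute constant $c\in(0,1)$. Otherwise $\mu\|w\|\le2\Delta$. In both cases $\|w''\|\le(1-c\mu)\|w\|+4\Delta$.

By (E1), every block of $\rho$ steps contains such a pair. A block therefore maps $\|w\|$ to at most $(1-c\mu)\|w\|+(\rho+2)\Delta$. Summing the geometric series proves the remaining claims. ∎

Call a state *quiet* if $\|G_ih\|\le s^{-0.99}$ for $i=0,1$. By (R), we always have $c_i\ge s^{-1.01}$.

**Lemma 4.4.** *(a) In a quiet state, a step with index $i$ and $a_i\ge1/11$ is short. It replaces $a_i$ by $\Phi_\theta(a_i)+O(s^{-0.9}a_i)$ and multiplies $a_{1-i}$ by $1+O(s^{-0.9})$.*

*(b) Suppose $a_0,a_1\ge1/10$, and the state stays quiet for $\rho^3$ steps with $\theta=3/2$. Then both $a_i$ end within $s^{-4/5}$ of $\sqrt3$.*

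*Proof.* By (8), $t=\theta(1+a_i^{-2})(1+O(s^{-0.9}))$. Each of $c_0,c_1$ changes by $O(s^{-1.98})$. This gives (a).

For (b), the map $\Phi_{3/2}(a)=a/2+3/(2a)$ takes values in $[\sqrt3,\infty)$, fixes $\sqrt3$, and is $\frac12$-Lipschitz on $[3/2,\infty)$. Initially $a_i\le s$. By (E1), each index occurs at least $\rho^2$ times, with gaps at most $\rho$. The final error is therefore $O(\rho s^{-0.9})$. ∎

Call a state *$\xi$-settled* for stage $j$ if
$$|a_i-\sqrt3|\le s^{-3/4}\quad(i=0,1),\qquad d_r\le(2K)^{j-1-r}\,\xi/s_{j-1}\quad(r\le j-1).$$
Put $\xi_0=4Ks_{j-1}/s$ and $\eta=K^3s_{j-2}/s$. Then $g^{-1}\le\xi_0\lesssim g^{-1}$ and $g^{-2}\le\eta\lesssim g^{-2}$.

Start from a $2\xi_0$-settled state and apply lemma 4.3 for $r=j-1,j-2,\dots$, using $d_j\le2/s$. As long as the steps are short, this gives $d_r\lesssim1/s$ for all $r$. Since $\|G_ih\|\le\sum_rd_r$, we conclude:
$$\text{after a }2\xi_0\text{-settled state, the state stays quiet while the steps are short.} \tag{12}$$

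**Lemma 4.5.** *A resting phase that starts $\xi_0$-settled has all stepsizes equal to $2+o(1)$ and ends $\xi_0$-settled. For the closing phase, the final state is $\xi_0$-settled with the parameters of stage $j+1$.*

*Proof.* By induction, (12) and lemma 4.4 keep both $a_i$ near $\sqrt3$, so $t=2+o(1)$. They also give the final accuracy $s^{-4/5}\le s_{j+1}^{-3/4}$. Now apply the last claim of lemma 4.3 for decreasing $r$. Start with $r=j-1$ and $\phi=2/s_j$, or with $r=j$ and $\phi=2/s_{j+1}$ in the closing phase. The phase is longer than the sum of the required waiting times. ∎

### 4.4. Analysis of one cycle

**Lemma 4.6.** *Let a cycle with target $L$ start $\xi$-settled, where $\eta\le\xi\le2\xi_0$. If $L=L_2$, assume also that $\xi\le2J\eta$.*

*(a) If the cycle is successful, one fast step has size $(1+o(1))L$. Apart from that step, the stepsizes sum to $\lesssim sg^{-1.4}$ for the fast equation and to $\lesssim sg^{-2}$ for the slow equation.*

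*(b) The cycle ends $\xi'$-settled, where*
$$\xi'=\begin{cases}(1-g^{-1/4})\xi+\eta,&L=L_1,\text{ successful},\\ \xi+\eta,&L=L_1,\text{ unsuccessful},\\ \xi_0,&L=L_2.\end{cases}$$

*Proof.* Let $i_*$ be the index drawn at the key step. The next step with index $i_*$ is the *release step*. By (E1) it comes within $\rho$ steps. Let $h^*$ be the value of $h$ just before it. The proof has five steps.

*Step 1. The steps before the release.* By (12) and lemma 4.4, these steps are short and the states are quiet. If $i_*$ occurred $\omega$ times in the window, then $a_{i_*}=b_\omega+O(s^{-3/4})$ before the key step.

If $\omega=\omega_*$, the cycle is successful by (E2), and (9) gives $a_{i_*}^2=(1+o(1))\,3/(2L)$ at the release. If $\omega\ne\omega_*$, then $a_{i_*}\ge6^{-W}/20=s^{-o(1)}$, because $b\mapsto(1-\theta)b-\theta/b$ has derivative at least $1/8$. The other ratio $a_{1-i_*}$ stays in $[1.7,2.7]$.

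Lemma 4.3 gives, at $h^*$,
$$\|\Pi_{j-1}h^*\|\le\xi+s^{-1/2},\qquad d_r\lesssim g\xi/s\quad(r\le j-1). \tag{13}$$
Consequently $\|\Pi_{j-2}h^*\|\lesssim\xi/g$ and $\|G_{\rm fast}h^*\|\lesssim g\xi/s$.

Write $c_i^{>r}=\sum_{m>r,\,m\equiv i}\langle H_mh,h\rangle$, and let $\beta_i$ be the value of $c_i^{>j-2}$ at $h^*$. By (R),
$$\beta_{\rm fast}\gtrsim1/(sg),\qquad\beta_{\rm slow}\gtrsim1/s. \tag{14}$$

*Step 2. The release step.* For both targets, $L\xi\lesssim sg^{-2.2}$. In a successful cycle, (13) and (14) therefore give
$$\|G_{i_*}h^*\|^2/z_{i_*}^2\lesssim L(g\xi/s)^2sg\lesssim g^{-0.2}.$$
Thus $t=(1+o(1))L$, and $h$ moves by $\lesssim g^{-1.2}$.

In an unsuccessful cycle the same ratio is at most $s^{-1/2}$. Also $t\le s^{o(1)}$, so $h$ moves by at most $s^{-1/2}$.

In both cases $t=(1+o(1))\frac32(1+a_{i_*}^{-2})$. Since $\Phi_{3/2}\ge\sqrt3$, after the release we have $z_i^2\ge\beta_i$ for both $i$.

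Suppose the cycle is successful and $L=L_1$. Apply (10) with $r=j-1$, so that $F=0$. By (7) and (13),
$$\|w\|^2\lesssim s_{j-1}\langle H_{j-1}w,w\rangle+\xi^2/g^2,\qquad t\|G_{\rm fast}^{j-1}w\|\lesssim g^{-0.2}\xi .$$
Since $t/s_{j-1}=g^{-0.2+o(1)}$, it follows that
$$\|w'\|^2\le(1-g^{-0.2-o(1)})\|w\|^2+g^{-0.4+o(1)}\xi^2\le(1-g^{-1/4})^2(\xi+s^{-1/2})^2 .$$
In every case, just after the release,
$$\|\Pi_{j-1}h\|\le\xi'-\eta/2,\qquad\|\Pi_{j-2}h\|\lesssim g^{-1.2}. \tag{15}$$

*Step 3. A criterion for regularity.* Consider a later step, with $\theta=3/2$ and index $i$. In the notation of (10), suppose that
$$z_i^2\ge\beta_i/32,\qquad c_i^{>r}\le3\beta_i,\qquad\|w\|\|F\|\le\beta_i. \tag{16}$$
If the step is long, then $t\le\frac32(1+c_i/z_i^2)$ forces $c_i\ge40\beta_i$. Hence $f\ge37\beta_i$ and $c_i\le\frac{10}9f$, so $t\|G_ih\|^2\le\frac53f$. It follows that
$$\|w'-w\|^2\le\tfrac53tf,\qquad\|w'\|^2\le\|w\|^2-2tf+2t\beta_i+\tfrac53tf\le\|w\|^2-\tfrac14tf. \tag{17}$$
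Taking $\tilde w=w'$, we see that every step satisfying (16) is $r$-regular.

*Step 4. Control of the remaining stepsizes.* We show by induction over the rest of the cycle that
$$\|h-h^*\|\le g^{-1.1},\qquad z_i^2\ge\beta_i/32\quad(i=0,1). \tag{18}$$
This holds just after the release. Suppose it holds up to the current step.

The function $(c_i^{>j-2})^{1/2}$ is $s_{j-1}^{-1/2}$-Lipschitz in $h$. So (14) and (18) imply $\beta_i/2\le c_i^{>j-2}\le2\beta_i$. Moreover $d_{j-1}\lesssim1/s$ and $\|\Pi_{j-2}h\|\lesssim g^{-1.1}$. Thus (16) holds for $r=j-2$.

By (15) and lemma 4.3, the sharper bound $\|\Pi_{j-2}h\|\lesssim g^{-1.2}$ holds up to and after the current step. A short step increases $\|\Pi_{j-2}h\|^2$ by $\lesssim g^{-1.2}/s$. Summing (17) over the long steps gives
$$\sum_{\text{long steps}}t\,\beta_i\lesssim g^{-2.4}+ng^{-1.2}/s\lesssim g^{-2.4}.$$
Together with (14) and $n\lesssim sg^{-2}$, this gives the sums in (a).

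The component $(I-\Pi_{j-2})h$ is moved only by levels $r\ge j-1$, and for these $\sum_rd_r\lesssim1/s$. After the release it therefore moves by $\lesssim g^{-1.4}$. Hence $\|h-h^*\|\lesssim g^{-1.2}$, which continues the first bound in (18).

For the second bound, suppose first that $z_i^2\le c_i/4$. Then (8) gives $t\ge2$, so $|z_i'|\ge|z_i|$. Otherwise $t\ge3/2$ gives $z_i'^2\ge c_i/16\ge\beta_i/32$. This completes the induction and proves (a).

*Step 5. Return to a settled state.* Condition (16) also holds for $r=j-1$. Indeed, $F=0$ for the fast equation, while $\|w\|\|F\|\lesssim1/(sg)$ for the slow one. By (15) and lemma 4.3, for the rest of the cycle,
$$\|\Pi_{j-1}h\|\le\xi'-\eta/2+2t_0n/s\le\xi' .$$

Now proceed downwards from $r=j-2$. Suppose that, from some time on,
$$d_m\le(2K)^{j-1-m}\xi'/s_{j-1}\lesssim1/s\qquad(r<m\le j-1).$$
Then
$$c_i^{>r}\le2\beta_i+\sum_{r<m\le j-2}s_md_m^2\le3\beta_i,\qquad\|w\|\|F\|\lesssim g^{-1.2}/s .$$
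So (16) holds for $r$. Lemma 4.3 gives the required bound on $d_r$ after $K^{3/2}s_r$ further steps.

All these waiting times add up to less than $n/2$. Afterwards the state is quiet and $c_i\le3\beta_i$, so $a_i^2\ge1/96$. Lemma 4.4(b) finishes the proof. ∎

### 4.5. Proof of theorem 4.1

*Step 1. Every phase starts $\xi_0$-settled.* This holds at the initial state. Suppose a round starts $\xi_0$-settled. During its first $J$ cycles, lemma 4.6 applies with $\xi\le\xi_0+J\eta\le2\xi_0$. By (E3), after these cycles we may take
$$\xi\le\exp(-g^{-1/4}qJ/2)\,\xi_0+J\eta\le2J\eta .$$
The last cycle then ends $\xi_0$-settled. Lemma 4.5 handles the resting phases and the passage to the next stage.

*Step 2. Sums of stepsizes, and verification of (R).* Consider a driving phase of order $l$. It has $\lesssim g^{1.8}$ cycles. By lemma 4.6(a), the fast steps other than successful $L_2$ releases sum to $\lesssim sg^{0.6}=o(\Lambda_l)$. With (E4), we get
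$$\tfrac12\Lambda_l\le\sum_{\rm fast}t\le2\Lambda_l,\qquad\sum_{\rm slow}t\lesssim sg^{-0.2}. \tag{19}$$
Every step of stage $j$ has $t\le s_j$.

Adding over phases, all stepsizes before stage $j$ sum to $\lesssim s_j$. Up to the closing phase of stage $r$, the stepsizes of equation $r\bmod2$ sum to at most
$$\sigma_r^{3r^2+2}s_r\le s_r/(2\nu_r).$$
The coordinate $\langle h,v_r\rangle$ equals $r^{-1}\prod(1-t\nu_r/s_r)$, where the product runs over the steps of that equation. It is therefore at least $1/(2r)$ until that time.

The estimates for a given step use (R) only up to that step. Hence (R) cannot fail for a first time, and it holds throughout.

*Step 3. Transport of the error.* Let $h^\circ$ be the projection of $h$ onto $V_j$. A fast step multiplies $h^\circ$ by the contraction $I-tT_{j+1}/s_{j+1}$. A slow step multiplies it by the contraction $I-tP_{S_j}/s_j$, with an error $O(t\sigma_j^{-3}/s_j)$ coming from $T_j$ and $T_{j+2}$.

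In a driving phase of order $l$, (19) shows that the product of the fast factors is at most $e^{-\sigma_{j+1}/2}$ on the range of $Q_l$. On the orthogonal complement it is within $2\sigma_{j+1}^{-2}$ of the identity. The slow steps contribute $\lesssim g^{-0.2}$. So the phase maps $h^\circ$ to $(I-Q_l)h^\circ+O(1/\sigma_j)$.

In a resting phase other than the closing one, (E1) gives at least $\sigma_js/(2\rho)$ slow steps, and all stepsizes are $2+o(1)$. The fast steps contribute $\lesssim1/g$. So the phase maps $h^\circ$ to $Ph^\circ+O(1/\sigma_j)$.

Let $\alpha_j=\langle h,u_j\rangle$ at the start of stage $j$. The component of $h$ in $S_j\oplus\operatorname{span}\{u_{j+1}\}$ is initially zero. Before stage $j$, levels $r\le j$ do not increase its norm, and levels $r>j$ change it by $\lesssim s_j/s_{j+1}$. Thus $\|h^\circ-\alpha_ju_j\|\lesssim1/g$ at the start of the stage.

There are at most $e^{j^3}$ phases, and the closing phase changes $\langle h,u_{j+1}\rangle$ by $\lesssim1/g$. Lemma 4.2 with $M=j^2$ now yields
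$$\alpha_{j+1}=\alpha_j+O(j^{-2}).$$
Since $\alpha_{j_0}=1$, we have $\alpha_j\ge1/2$ for all $j$ when $j_0$ is large. By (3), $\|x_k\|$ is nonincreasing, so $\|x_k\|\ge1/2$ for all $k$. ∎

**Remark 4.7.** Multiplying an equation by a nonzero constant does not change (2). We may therefore also arrange that $p_i$ is proportional to $\|A_i\|^2$, one of the choices tested in [1].

## 5. Regularization properties

Let $N<\infty$, $\|y_i^\delta-y_i\|\le\delta_i$ and $\gamma>\max_i\|A_i\|$. For noisy data, the method of [1] uses $r=A_{I_k}x_k^\delta-y_{I_k}^\delta$ in (2), with
$$\lambda_k=\frac{\|r\|(\|r\|-\delta_{I_k})}{\|A_{I_k}^*r\|^2}\quad\text{if }\|A_{I_k}^*r\|>\gamma\delta_{I_k},\qquad\lambda_k=0\quad\text{otherwise}.$$

**Theorem 5.1 (Semi-convergence).** *(a) Under the assumptions of theorem 3.1, $x^\delta_{k^*(\delta)}\to x^\dagger$ as $\delta\to0$ for every stopping index with $k^*(\delta)\to\infty$.*

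*(b) For the system of theorem 4.1 with $\varepsilon<1$, there is a stopping index with $k^*(\delta)\to\infty$ and $\|\delta\|^2k^*(\delta)\to0$ for which*
$$\liminf_{\delta\to0}\mathbb E\|x^\delta_{k^*(\delta)}-x^\dagger\|^2>0 .$$

*Proof.* A noisy step does not increase the distance to any exact solution of the selected equation [1, (16)].

For fixed $k$ and fixed indices, $x_k^\delta\to x_k$ uniformly over admissible data. We prove this by induction. If $r_k\ne0$, it follows by continuity. If $r_k=0$, then $x_{k+1}=x_k$ solves the selected equation, so $\|x_{k+1}^\delta-x_{k+1}\|\le\|x_k^\delta-x_k\|$.

For (a), we obtain $\limsup_{\delta\to0}\|x^\delta_{k^*(\delta)}-x^\dagger\|\le\|x_k-x^\dagger\|$ for every $k$. Theorem 3.1 then applies.

For (b), there are only finitely many index sequences of length $k$. Choose decreasing numbers $0<\bar\delta_k\le1/k$ such that $\|\delta\|\le\bar\delta_k$ implies $\|x_k^\delta-x_k\|\le1/4$ for all of them. Take $k^*(\delta)=\max\{k:\|\delta\|\le\bar\delta_k\}$ and apply theorem 4.1. ∎

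Part (b) shows that [1, theorem 4.4] also needs an additional hypothesis. The observation that monotonicity makes a growth restriction on $k^*$ unnecessary is not ours; see the addendum [14].

## 6. Conclusions

Under the assumptions of [1] alone, the untruncated sPLWK method is guaranteed to converge in norm exactly when there is one equation. Two compact operators already suffice for failure, with relaxation parameters bounded away from 0 and 2.

Under the link condition (L), truncation is unnecessary. The method converges along every order satisfying (4), and for finite $N$ it is a regularization method. For general operators, norm convergence can be secured by modifying the iteration, as in [3, 4, 6].

Our construction uses both the variation of $\theta_k$ and the inequality $p_0\ne p_1$. It makes no claim about constant relaxation or about two equally likely equations.
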